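\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{When Is a Bistable System Monotone in Other Coordinates?\\ Converse Theorems Using Koopman Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching by pulses is well understood for monotone bistable systems, and some non-monotone models appear to behave in the same way. We ask when a bistable system is in fact monotone in other coordinates. We consider smooth systems on $\R^n$ with a global attractor, hyperbolic equilibria and exactly two sinks, and coordinates valid on any prescribed compact set. Our main result converts eventual monotonicity, meaning eventual strict positivity of the linearized flow, into strong monotonicity with respect to a constant circular cone. The dimension is unchanged if $n\le3$ or if all trajectories approach finitely many equilibria and periodic orbits. Otherwise we add decoupled, rapidly decaying states. If all trajectories converge to equilibria, the cone can be the orthant exactly when the Jacobian at each equilibrium is similar to a matrix with positive off-diagonal entries. When the attractor is a single arc through a saddle, we give a necessary and sufficient condition in terms of Koopman eigenfunctions, with no positivity hypothesis. These results concern the unforced dynamics. For eventually monotone systems with positive inputs, we also determine which smooth switching functions and switching separatrices occur on compact ranges of pulses.
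\end{abstract}

\section{Introduction}

Many biological switches have to be toggled without feedback. A natural input is then a pulse of magnitude $\mu$ and length $\tau$. For monotone systems \cite{AS}, the pulses that cause a switch are bounded by a monotone curve, the switching separatrix \cite{SOAS}. Sootla, Mauroy and Gon\c{c}alves \cite{SMG} refined this picture with the switching function, which is the value of the dominant Koopman eigenfunction at the end of the pulse. They proved that its level sets are monotone as well. Pulse design based on this function was developed in \cite{SME}.

Monotonicity is usually tested through the signs of the Jacobian, and these depend on the coordinates. A toxin-antitoxin model in \cite{SMG} fails the test but has monotone level sets in simulations. The suggested explanation was \emph{eventual} monotonicity, in which order is restored after a transient, and the behavior of the level sets in that class was left open. Behind this lies a more basic question. Do eventually monotone switches form a new class of dynamical systems, or are they monotone systems written in unsuitable coordinates? And how can one recognize a monotone switch without being given its order?

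Answers are known when there is a single attracting state. A linear system with a real, simple, dominant eigenvalue preserves an ellipsoidal cone \cite{SW}. Within one basin of attraction, Koopman eigenfunctions characterize eventual monotonicity \cite{SM} and produce invariant cone fields \cite{MFS}, in the sense of differential positivity \cite{FS}. These constructions stop at the boundary of the basin, where the eigenfunctions blow up, and a switching trajectory has to cross that boundary. Moreover, a cone field can in general not be made constant by a change of coordinates. Other work extends individual convergence theorems to flows with eventually positive derivatives \cite{H,WS}, without making these flows monotone. To our knowledge, no converse theorem covering both basins has been available.

We prove such theorems for smooth bistable systems with a global attractor and hyperbolic equilibria. Theorem~\ref{thm:main} makes every eventually monotone system of this kind strongly monotone on any compact set. The dynamics on the basin boundary may be chaotic, in which case we add decoupled stable states. For systems whose trajectories all converge, it also shows that the only obstruction to a cooperative form is linear algebra at the equilibria. Theorem~\ref{thm:arc} characterizes the one-saddle switches that are monotone in some coordinates. Theorem~\ref{thm:pulse} answers the question of \cite{SMG} on level sets for eventually monotone systems with positive inputs. The switching separatrix is always a graph over $\mu$, but on a compact interval it can be any smooth positive graph. An example shows that Theorem~\ref{thm:main} fails if arbitrarily many sinks are allowed.

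Section~\ref{s:prel} collects the background. Section~\ref{s:main} states the results and Section~\ref{s:ex} gives examples. The proofs of the theorems are in the appendices.

\section{Preliminaries}\label{s:prel}

We study
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad n\ge2,\quad u\ge0 ,
\end{equation}
with $f$ smooth, that is, $C^\infty$. We write $f(x)=f(x,0)$ for the unforced vector field, $J$ for its Jacobian and $\phi_t$ for its flow. A tangent vector $\xi$ at $x$ is carried to $\xi_t=D\phi_t(x)\xi$. The solution with constant input $\mu$ is $\phi(t,x,\mu)$. A \emph{global attractor} is a compact invariant set $\cA$ that attracts every compact set uniformly. Invariant measures are probability measures.

\emph{Koopman Eigenfunctions.} The Koopman generator is $Lg=dg(f)$. An eigenvalue of a matrix is \emph{dominant} if it is real, algebraically simple, and larger than the real parts of all other eigenvalues. Suppose that the Jacobian at a hyperbolic sink has a dominant eigenvalue $\lambda$ with eigenvector $v$. Then the basin carries a unique $C^1$ function $s$ such that $Ls=\lambda s$, and $ds(v)=1$ at the sink (see \cite{KR}). Its level sets are the isostables. The form $ds$ never vanishes, and
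\begin{equation}\label{align}
e^{-\lambda t}\xi_t\to ds(\xi)\,v\qquad(t\to\infty).
\end{equation}
Indeed, the coefficients of the variational equation converge exponentially, so the limit exists and is a multiple of $v$. The identity $ds(\xi_t)=e^{\lambda t}ds(\xi)$ identifies the multiple.

\emph{Cones and Eventual Monotonicity.} All cones are closed, convex and pointed, with nonempty interior. We write $x\preceq x'$ if $x'-x\in\cK$, and $x\ll x'$ if $x'-x\in\inter\cK$. The \emph{circular cone} is $\{(\theta,v)\in\R\times\R^{n-1}:\theta\ge|v|\}$.

A matrix $M$ is \emph{strictly $\cK$-cooperative} if $\ell(Mv)>0$ for all nonzero $v\in\cK$ and all nonzero $\ell$ in the dual cone with $\ell(v)=0$. For the orthant, this says that all off-diagonal entries are positive. A linear differential equation with such coefficient matrices maps $\cK\setminus\{0\}$ into $\inter\cK$ at all positive times.

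\begin{defn}
The unforced system is \emph{eventually monotone} with respect to a cone $\cK_0$ if, for every compact set, there is $t_0$ such that $D\phi_t(x)$ maps $\cK_0\setminus\{0\}$ into $\inter\cK_0$ for all $x$ in the set and all $t\ge t_0$.
\end{defn}

This is the differential form of the notion, the ``eventually positive derivatives'' of \cite{H}. Integration along a segment shows that $x\preceq x'$ and $x\ne x'$ imply $\phi_t(x)\ll\phi_t(x')$ for large $t$. For orthant orders, a model on an open box reduces to one on $\R^n$ by rescaling each coordinate.

The next statement is the classical exponential separation \cite{B,R,PT} in the form that we need. A recent exposition is \cite{So}.

\begin{prop}\label{prop:sep}
Let $N$ be a compact forward invariant neighborhood of a global attractor. Suppose that, in some $C^1$ chart, $D\phi_t(x)$ maps $\cK_0\setminus\{0\}$ into $\inter\cK_0$ for $x\in N$ and $t\ge t_0$. Then there are a continuous nowhere vanishing one-form $\sigma$ on $\R^n$, a continuous function $a$ and $\gamma>0$ such that, with $A(t,x)=\int_0^ta(\phi_{t'}(x))\,dt'$ and $F=\ker\sigma$:
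\begin{enumerate}
\item[(a)] $\sigma(\xi_t)=e^{A(t,x)}\sigma(\xi)$;
\item[(b)] $\sigma(\xi)>0$ if and only if $\xi_t\in\inter\cK_0$ for all large $t$;
\item[(c)] $|\xi_t|\le c\,e^{A(t,x)-\gamma t}|\xi|$ for $\xi\in F_x$, with $c$ uniform on compact sets.
\end{enumerate}
\end{prop}

\begin{proof}
Birkhoff's contraction theorem gives, uniformly on $N$,
\[
D\phi_{kt_0}(x)/|D\phi_{kt_0}(x)|=v_k(x)\hat\sigma_x+O(e^{-\gamma kt_0}).
\]
Here the $v_k$ lie in a compact subset of $\inter\cK_0$, and $\hat\sigma$ is a continuous unit covector, positive on $\cK_0\setminus\{0\}$. Hence $\pm\hat\sigma(\xi)>0$ implies $\pm\xi_t\in\inter\cK_0$ for large $t$. Conversely, the vectors that end up in $\inter\cK_0$ form an open set on which $\hat\sigma\ge0$, so $\hat\sigma>0$ there. This proves (b) for $\hat\sigma$ and shows that the half-spaces $\{\hat\sigma>0\}$ are invariant.

Extend $\hat\sigma$ to $\R^n$ by pulling back and normalizing, and put $\sigma=\int_0^1\phi_t^*\hat\sigma\,dt$. Its derivative along the flow is $\phi_1^*\hat\sigma-\hat\sigma=a\sigma$ with $a$ continuous, which gives (a). Finally, $|D\phi_t|$ is comparable to $e^{A}$, so the expansion gives (c).
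\end{proof}

The hyperplanes $F$ do not depend on the chart or on the cone, since they consist of the vectors with $|\xi_t|=o(|D\phi_t|)$. At an equilibrium, $a$ is a dominant eigenvalue of $J$. At a sink we choose $v$ with $\sigma(v)>0$. By \eqref{align}, $ds$ is then a positive multiple of $\sigma$ throughout the basin.

\section{Monotone Coordinates and Switching Pulses}\label{s:main}

We make the following assumptions on the unforced system.
\begin{enumerate}
\item[\bf A1.] Solutions exist for all $t\ge0$, and there is a global attractor $\cA$.
\item[\bf A2.] All equilibria are hyperbolic, and exactly two of them, $x^\ast$ and $x^\bullet$, are sinks.
\end{enumerate}
The basins are $\cB^\ast$ and $\cB^\bullet$, and $\Sigma=\R^n\setminus(\cB^\ast\cup\cB^\bullet)$. When the sinks have dominant eigenvalues $\lambda^\ast,\lambda^\bullet$, the corresponding eigenfunctions are $s^\ast,s^\bullet$.

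\begin{defn}
The unforced system is \emph{monotonizable} with respect to $\cK$ if there are a forward invariant open set $U\supset\cA$ and a smooth diffeomorphism $H$ of $U$ onto an open subset of $\R^n$ such that $\conv H(\cA)\subset H(U)$ and the Jacobian of the transformed vector field is strictly $\cK$-cooperative on $H(U)$.
\end{defn}

This property gives strong monotonicity on every compact set $\Omega$. To see this, choose a forward invariant open neighborhood $U'$ of $\cA$ with $\conv H(U')\subset H(U)$. The difference of two solutions in $H(U')$ solves a linear equation whose matrix is an average of strictly $\cK$-cooperative matrices. Now take $T$ with $\phi_T(\Omega)\subset U'$. Then $H_T=H\circ\phi_T$ is a change of coordinates on a forward invariant neighborhood of $\Omega$, and there
\[
H_T(x)\preceq H_T(x'),\quad x\ne x'\quad\Longrightarrow\quad H_T(\phi_t(x))\ll H_T(\phi_t(x'))\quad\text{for all }t>0 .
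\]

Our main result is the following.

\begin{thm}\label{thm:main}
Let the unforced system satisfy A1--A2 and be eventually monotone with respect to some cone.
\begin{enumerate}
\item[(i)] Suppose that $n\le3$, or that every trajectory approaches one of finitely many equilibria and periodic orbits. Then the system is monotonizable with respect to the circular cone.
\item[(ii)] In all cases, the system $\dot x=f(x)$, $\dot x'=-\varrho x'$ with $x'\in\R^k$ is monotonizable with respect to the circular cone of $\R^{n+k}$ for all large $\varrho$. Here $k$ depends only on $n$.
\item[(iii)] Suppose that every trajectory converges to an equilibrium. Then the system is monotonizable with respect to the orthant if and only if the Jacobian at each equilibrium is similar to a matrix with positive off-diagonal entries.
\end{enumerate}
\end{thm}

The proof builds one coordinate that increases across the isostables, and whose variations grow along trajectories faster than those of the other coordinates. Its main ingredient is a large negative power of $|s^\ast|$ and $|s^\bullet|$. Unlike $s^\ast$ and $s^\bullet$, such powers extend differentiably across $\Sigma$.

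For the most common type of switch, no positivity hypothesis is needed. We call the system an \emph{elementary switch} if it satisfies A1--A2 and $\cA$ consists of the two sinks, a saddle with one unstable eigenvalue, and two connecting orbits, one from the saddle to each sink.

\begin{thm}\label{thm:arc}
For an elementary switch, the following are equivalent:
\begin{enumerate}
\item[(i)] it is monotonizable with respect to some cone;
\item[(ii)] it is monotonizable with respect to the circular cone;
\item[(iii)] both sinks have dominant eigenvalues, and $s^\ast$ and $s^\bullet$ are nonzero on the respective connecting orbits.
\end{enumerate}
It is monotonizable with respect to the orthant if and only if (iii) holds and the Jacobian at each of the three equilibria is similar to a matrix with positive off-diagonal entries.
\end{thm}

An eigenfunction vanishes either everywhere or nowhere along an orbit. Checking (iii) therefore takes two spectra and two values of eigenfunctions.

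We now turn to pulses. As in \cite{SMG}, the switching set is $\cS=\{(\mu,\tau)\in\R_{>0}^2:\phi(\tau,x^\ast,\mu)\in\cB^\bullet\}$, and the switching function on $\cS$ is $r(\mu,\tau)=s^\bullet(\phi(\tau,x^\ast,\mu))$. For monotone systems, $r$ increases because the state at the end of the pulse increases with $\mu$ and $\tau$. For monotonizable systems there is a converse.

\begin{cor}\label{cor}
Assume A1--A2. Let $H$ monotonize the unforced system with respect to $\cK$, and choose the sign of $s^\bullet$ so that it increases along $\cK$. Let $P\subset\cS$ be compact. Then $\partial_\mu r>0$ and $\partial_\tau r>0$ on $P$ if and only if, for some $T$, both partial derivatives of $H_T(\phi(\tau,x^\ast,\mu))$ are defined and lie in $\inter\cK$ on $P$.
\end{cor}

\begin{proof}
Apply Proposition~\ref{prop:sep}(b) in the chart $H$ to the two derivatives of $\phi(\tau,x^\ast,\mu)$. A vector that enters $\inter\cK$ stays there, so compactness gives a common $T$.
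\end{proof}

It remains to find out what eventual monotonicity alone implies about $r$. We assume that the input acts in a positive direction.
\begin{enumerate}
\item[\bf A3.] The unforced system is eventually monotone with respect to a cone $\cK_0$ that contains $x^\bullet-x^\ast$. For $\mu>0$, we have $f(x,\mu)-f(x)\in\cK_0\setminus\{0\}$ for all $x$, and $\phi(t,x^\ast,\mu)$ exists for all $t\ge0$.
\end{enumerate}

\begin{thm}\label{thm:pulse}
(i) Under A1--A3, there is a continuous function $\tau_c:\R_{>0}\to(0,\infty]$, which is $C^1$ where it is finite, such that $\cS=\{\tau>\tau_c(\mu)\}$. Moreover,
\begin{equation}\label{ineq}
\partial_\tau r>\lambda^\bullet r\quad\text{on }\cS .
\end{equation}
In particular, each level set $\{r=-\alpha\}$ with $\alpha\ge0$ is a graph over a set of magnitudes $\mu$.

(ii) Conversely, every smooth positive function on a compact interval in $\R_{>0}$ is the restriction of $\tau_c$ for some such system. Given $\lambda^\bullet<0$, every smooth function that satisfies \eqref{ineq} on a compact rectangle in $\R_{>0}^2$ is the restriction of $r$ for some such system. In both cases one can take $n=3$, the orthant as $\cK_0$, and $f(x,u)=f(x)+bu$ with a constant positive vector $b$.
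\end{thm}

Inequality \eqref{ineq} was proved for monotone systems in \cite[Lemma~1]{SME}, by the same computation. Part (ii) shows that, under A1--A3, it is the only constraint on a compact rectangle. For example, $r=1+\varepsilon g$ is admissible for every smooth $g$ and small $\varepsilon$. Hence any closed subset of the rectangle, connected or not, is the trace of a level set. It also follows that the coordinates of Theorem~\ref{thm:main} cannot in general make the forced system monotone.

\section{Examples}\label{s:ex}

\emph{Double-Well Potentials.} Let $f=-\nabla V$, where $V$ is smooth and coercive and has exactly three critical points, all nondegenerate, two of which are minima. This is an elementary switch. Suppose that at each minimum the smallest eigenvalue of the Hessian is simple, and that the connecting orbit arrives tangent to its eigenvector. Then condition (iii) of Theorem~\ref{thm:arc} holds.

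At each equilibrium, $J$ is symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Let $P_j$ keep the first $j-1$ coordinates and replace the others by their mean. These are nested orthogonal projections, so $J$ is similar to
\[
\lambda_nI+\sum_{j<n}(\lambda_j-\lambda_{j+1})P_j .
\]
This matrix has positive off-diagonal entries (cf.\ \cite{Sou}). Thus every such double well, in any dimension, is a cooperative network in suitable coordinates.

\emph{Lorenz System.} Consider
\[
\dot x_1=10(x_2-x_1),\qquad \dot x_2=x_1(\rho-x_3)-x_2,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
\]
For $\rho=2$, the value used in \cite{SMG}, the leading eigenvalues at the sinks are complex. The system is therefore not monotonizable for any cone.

At $\rho=1$ the origin is globally asymptotically stable, with eigenvalues $0$, $-8/3$ and $-11$. For $\rho$ slightly above $1$, the attractor thus lies in the center manifold of the pitchfork bifurcation. It is an arc tangent to the dominant eigenvectors, and the three spectra are real and simple. By Theorem~\ref{thm:arc} and the matrix above, the system is then monotonizable with respect to the orthant.

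\emph{Many Sinks.} Parts (i) and (ii) of Theorem~\ref{thm:main} are false if A2 allows any number of sinks. Felsner, Fishburn and Trotter \cite{FFT} found a finite partial order that is the intersection of three linear orders but is not the inclusion order of Euclidean balls in any dimension. Consider
\[
\dot x_i=g(x_i)+\varepsilon\sum_{j=1}^3(x_j-x_i),\qquad i=1,2,3,
\]
where $g$ is a polynomial of large odd degree with simple real zeros and negative leading coefficient. For small $\varepsilon>0$, this is a strictly cooperative gradient system with hyperbolic equilibria. Some of its sinks realize that partial order.

Suppose that $H=(\vartheta,y)$ monotonizes this system, or its extension by rapidly decaying states, with respect to the circular cone. The extension is eventually monotone, as shown in Appendix~\ref{app:B}. After replacing $H$ by $-H$ if necessary, Proposition~\ref{prop:sep} gives the same half-spaces $\{\sigma>0\}$ in both coordinate systems.

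If two sinks are ordered in one coordinate system, then $\sigma>0$ along the segment joining them in those coordinates. For large $t$, the image of this segment under $\phi_t$ is increasing in the other coordinates. So the two orders agree on the sinks. But the circular order is the inclusion order of the balls with center $y$ and radius $\vartheta+\mathrm{const}$, a contradiction.

\section{Conclusion}

For smooth bistable systems with a global attractor and hyperbolic equilibria, eventual monotonicity produces no new unforced dynamics. On compact sets, and up to added stable states, such systems are strongly monotone in other coordinates. For elementary switches, the dominant Koopman eigenfunctions decide whether monotone coordinates exist. The response to pulses is a separate matter: eventual monotonicity with a positive input gives a threshold in the pulse length, but no monotonicity in the magnitude.

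We do not know whether the added states in Theorem~\ref{thm:main}(ii) are ever necessary. We also do not know whether an eventually monotone system with many sinks is always monotonizable with respect to some cone adapted to it.

\begin{thebibliography}{99}
\bibitem{AS} D.~Angeli and E.~D. Sontag. Monotone control systems. \emph{IEEE Trans. Automat. Control} 48, 2003.
\bibitem{B} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{FFT} S.~Felsner, P.~C. Fishburn and W.~T. Trotter. Finite three dimensional partial orders which are not sphere orders. \emph{Discrete Math.} 201, 1999.
\bibitem{FS} F.~Forni and R.~Sepulchre. Differentially positive systems. \emph{IEEE Trans. Automat. Control} 61, 2016.
\bibitem{H} M.~W. Hirsch. Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. \emph{SIAM J. Math. Anal.} 16, 1985.
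\bibitem{KR} M.~D. Kvalheim and S.~Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. \emph{Physica D} 425, 2021.
\bibitem{MFS} A.~Mauroy, F.~Forni and R.~Sepulchre. An operator-theoretic approach to differential positivity. \emph{IEEE Conf. Decision and Control}, 2015.
\bibitem{N} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 1956.
\bibitem{P} R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{PT} P.~Pol\'a\v{c}ik and I.~Tere\v{s}\v{c}\'ak. Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. \emph{J. Dynam. Differential Equations} 5, 1993.
\bibitem{R} D.~Ruelle. Analyticity properties of the characteristic exponents of random matrix products. \emph{Adv. Math.} 32, 1979.
\bibitem{So} E.~D. Sontag. Some intuition for why cooperative systems ``look 1-dimensional'' and 2-cooperative systems ``look 2-dimensional''. arXiv:2607.27176.
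\bibitem{SM} A.~Sootla and A.~Mauroy. Operator-theoretic characterization of eventually monotone systems. arXiv:1510.01149.
\bibitem{SME} A.~Sootla, A.~Mauroy and D.~Ernst. An optimal control formulation of pulse-based control using Koopman operator. arXiv:1707.08462.
\bibitem{SMG} A.~Sootla, A.~Mauroy and J.~Gon\c{c}alves. Shaping pulses to control bistable monotone systems using Koopman operator. arXiv:1605.06252.
\bibitem{SOAS} A.~Sootla, D.~Oyarz\'un, D.~Angeli and G.-B. Stan. Shaping pulses to control bistable systems: analysis, computation and counterexamples. \emph{Automatica} 63, 2016.
\bibitem{Sou} G.~W. Soules. Constructing symmetric nonnegative matrices. \emph{Linear Multilinear Algebra} 13, 1983.
\bibitem{SW} R.~J. Stern and H.~Wolkowicz. Exponential nonnegativity on the ice cream cone. \emph{SIAM J. Matrix Anal. Appl.} 12, 1991.
\bibitem{WS} L.~Wang and E.~D. Sontag. Almost global convergence in singular perturbations of strongly monotone systems. arXiv:math/0604369.
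\end{thebibliography}

\appendix

\section{Construction of the Coordinates}\label{app:A}

We write both target cones as
\[
\cK=\{(\theta,v):\theta\ge\|v\|\},\qquad \|v\|=\max_{\ell\in\cE}\ell(v).
\]
For the circular cone, $\cE$ is the set of unit linear forms on $\R^{n-1}$. For the orthant, $\cE=\{\ell_1,\dots,\ell_n\}$ is a spanning set of forms with sum zero, and the usual coordinates are $\theta-\ell_i(v)$. In both cases $\|v\|>0$ for $v\ne0$. A local diffeomorphism $H=(\vartheta,y)$ gives a strictly $\cK$-cooperative Jacobian exactly when
\begin{equation}\label{cone}
d(L\vartheta)\xi-\ell(d(Ly)\xi)>0\quad\text{whenever }\xi\ne0,\ \ell\in\cE,\ d\vartheta\,\xi=\ell(dy\,\xi)=\|dy\,\xi\| .
\end{equation}

Call a function $g$ \emph{regular} if $g$ and $Lg$ are $C^1$. In that case $\frac{d}{dt}dg(\xi_t)=d(Lg)\xi_t$. We also use the following standard fact.\begin{enumerate}
\item[(U)] Let a continuous function have positive integral for every invariant measure on $\Sigma$. Then, on each compact subset of $\Sigma$, its time averages over $[0,T]$ have a positive lower bound for all large $T$.
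\end{enumerate}
Otherwise, a weak limit of empirical measures would be an invariant measure with nonpositive integral.

In a chart $(z,\eta)\in\R\times\R^{n-1}$, a \emph{cylinder} is the product of a compact interval and a closed ball centered at $\eta=0$. Besides A1--A2, we assume the following.
\begin{enumerate}
\item[(H1)] The conclusion of Proposition~\ref{prop:sep} holds, and $\Sigma$ is a $C^1$ hypersurface with tangent spaces $F$. Also $s^\bullet<0$ on $\cA\cap\cB^\bullet\setminus\{x^\bullet\}$ and $s^\ast>0$ on $\cA\cap\cB^\ast\setminus\{x^\ast\}$.
\item[(H2)] There is a smooth chart $(z,\eta)$ near a cylinder $Q$, with $\sigma(\partial_z)>0$ on $Q$ and $\eta=0$ at both sinks. There is a cylinder $C=[z_-,z_+]\times\Delta$ with $\cA\subset\inter C$ and $\phi_t(C)\subset\inter Q$ for $t\ge0$. Its top face lies in $\{s^\bullet>0\}$ and its bottom face in $\{s^\ast<0\}$.
\item[(H3)] There is a smooth function $W$, compactly supported in $\inter C$, with $dW\xi<\|d\eta\,\xi\|$ for all nonzero $\xi\in F$ over $Q$. Every invariant measure $\nu$ satisfies $\int(a-m)\,d\nu>0$, where
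\[
m(x)=\max\bigl\{\ell(d(L\eta)\xi)-d(LW)\xi:\ \xi\in F_x,\ \ell\in\cE,\ \ell(d\eta\,\xi)=\|d\eta\,\xi\|=1+dW\xi\bigr\}.
\]
\end{enumerate}
The pairs $(\xi,\ell)$ in this maximum are parametrized, continuously in $x$, by the fixed compact set $\{(v,\ell):\ell(v)=\|v\|=1\}$. Hence $m$ is continuous. For the circular cone we always take $W=0$. Then $m$ is the largest instantaneous growth rate of $|d\eta\,\xi_t|$ over $\xi\in F$.

\begin{prop}\label{prop:build}
Under A1--A2 and (H1)--(H3), the system is monotonizable with respect to $\cK$.
\end{prop}

\begin{proof}
In each basin, $s$ and $\lambda$ denote the eigenfunction and the eigenvalue of that basin. We put $|s|=\infty$ on $\Sigma$.

\emph{Step 1: the eigenfunctions near $\Sigma$.} Let $N$ be a compact forward invariant neighborhood of $Q$, and let $M=\max_N|J|$. Fix a small closed ball around $x^\bullet$, and let $T(x)$ be the time at which $x\in\cB^\bullet\cap N$ first reaches it.

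As $x\to\Sigma$, we have $T(x)\to\infty$. The entry points therefore accumulate only at points of $\cA$ on the boundary of the ball, where $s^\bullet<0$. For $x$ near $\Sigma$ this gives
\[
s^\bullet(x)\le-c_1e^{|\lambda|T(x)},\qquad |ds^\bullet_x|\le c_2e^{(|\lambda|+M)T(x)} .
\]
In the same way $s^\ast\to+\infty$ at $\Sigma$. Thus $|s|:N\to[0,\infty]$ is continuous, and near $\Sigma$
\begin{equation}\label{blow}
|ds|\le c_3|s|^{1+M/|\lambda|}.
\end{equation}

\emph{Step 2: narrowing the cylinder at the sinks.} Along the axis $\eta=0$, the function $s^\bullet$ increases with $z$, and it tends to $-\infty$ at $\Sigma$. So the axis cannot leave $\cB^\bullet$ as $z$ increases, and $x^\bullet$ is the only zero of $s^\bullet$ on it. Likewise $x^\ast$ is the only zero of $s^\ast$ on it. Hence the compact set
\[
Z=\{x\in C:s=0,\ \eta\in w_0\Delta\}
\]
shrinks to the two sinks as $w_0\to0$. By (H3), $m<\lambda$ at the sinks. Since they are stable, we can fix $w_0\in(0,1)$ such that $m<\lambda$ on the forward orbit of $Z$.

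By (H1), there is $\delta>0$ such that $\eta\in w_0\Delta$ on $\cA\cap\{|s|\le\delta\}$. Let $w$ be a smooth function of $|s|$ with values in $[w_0,1]$, equal to $w_0$ near $|s|=0$ and to $1$ for $|s|\ge\delta$. Define
\[
y=\eta/w,\qquad \vartheta_0=W/w,\qquad C'=\{x\in C:y(x)\in\Delta\},\qquad N'=\bigcup_{t\ge0}\phi_t(C').
\]
Then $\cA\subset C'$, so $N'$ is a compact subset of $\inter Q$.

Both $dw$ and $d(Lw)$ vanish on $F$. Replacing $(W,\eta)$ by $(\vartheta_0,y)$ therefore replaces $m$ by $\tilde m=m-L\log w$, which equals $m$ on $\Sigma$ and on $\{s=0\}$. The set $N'\cap\{s=0\}$ is the forward orbit of $Z$. By compactness, there is $\delta'\in(0,\delta)$ such that
\begin{equation}\label{nearsink}
\tilde m<\lambda\quad\text{on }N'\cap\{|s|\le\delta'\}.
\end{equation}

\emph{Step 3: a function adapted to $\Sigma$.} A partition of unity gives a $C^1$ function $h_0$ that vanishes on $\Sigma$ and whose differential there is a positive multiple of $\sigma$. The function $h=\int_0^1h_0\circ\phi_t\,dt$ has the same properties and is regular. On $\Sigma$ we have $d(Lh)=\bar a\,dh$, where $\bar a$ is continuous and differs from $a$ by a derivative along the flow.

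By (H3), we can choose a smooth $\psi$ that satisfies $\psi<\bar a-m$ on $\Sigma\cap Q$ and has positive integral for every invariant measure on $\Sigma$. Take $T$ from (U) and set $V=\int_0^T(1-t/T)\,\psi\circ\phi_t\,dt$. On $\Sigma\cap Q$,
\[
LV=-\psi+\frac1T\int_0^T\psi\circ\phi_t\,dt>-\psi .
\]
Hence the regular function $\vartheta_1=e^Vh$ satisfies, on $\Sigma\cap Q$,
\begin{equation}\label{edge}
d\vartheta_1=\kappa_1\sigma,\quad \kappa_1>0,\qquad d(L\vartheta_1)=a_1\,d\vartheta_1,\quad a_1=\bar a+LV>m .
\end{equation}

\emph{Step 4: scaling and cutting off $\vartheta_1$.} Let $X$ be the vector field on $Q$ with $dy\,X=0$ and $\sigma(X)=1$. Let $\Pi$ be the compact set of triples $(x,\xi_0,\ell)$ with
\[
x\in Q,\quad \xi_0\in F_x,\quad \ell\in\cE,\quad \ell(dy\,\xi_0)=\|dy\,\xi_0\|=1+d\vartheta_0\xi_0 .
\]
For a constant $R_1$ and a cutoff $\chi$, put $\tilde\vartheta=\vartheta_0+R_1\chi\vartheta_1$. To each triple we attach two affine functions of a real variable $\zeta$:
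\begin{align*}
q(\zeta)&=d\tilde\vartheta(\xi_0+\zeta X)-\ell(dy\,\xi_0),\\
p(\zeta)&=d(L\tilde\vartheta)(\xi_0+\zeta X)-\ell\bigl(d(Ly)(\xi_0+\zeta X)\bigr).
\end{align*}

First take $\chi=1$. Over $\Sigma$, \eqref{edge} gives $q(\zeta)=-1+\zeta(R_1\kappa_1+d\vartheta_0X)$. As $R_1\to\infty$, its root $\zeta_1$ satisfies $R_1\kappa_1\zeta_1\to1$, and so $p(\zeta_1)\ge a_1-m-o(1)$ uniformly. Fix $R_1$ such that $q'>0$ and $p(\zeta_1)>0$ over $\Sigma\cap Q$. By continuity, there is $S>\delta$ such that over $Q\cap\{|s|\ge S\}$
\begin{equation}\label{layer}
q'>0,\qquad p(\zeta_1)>0,\qquad R_1\,d\vartheta_1\xi_0<\tfrac12,\qquad \partial_z\vartheta_1>0 .
\end{equation}

Now let $\chi$ be a smooth function of $|s|$ with values in $[0,1]$, equal to $0$ for $|s|\le S$ and to $1$ for $|s|\ge2S$. The inequalities \eqref{layer} remain true over $O=Q\cap\{|s|\ge2S\}$. Since $d\chi$ vanishes on $F$,
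\begin{equation}\label{q0}
q(0)=-1+\chi R_1\,d\vartheta_1\xi_0\le-\tfrac12\quad\text{on all of }\Pi .
\end{equation}
Fix $\Lambda>M$ so large that $\Lambda q'>|p'|$ over $O$ and $\Lambda>2|p(0)|$ on $\Pi$.

\emph{Step 5: a function adapted to the basins.} For each basin, choose a smooth even function $c\ge\lambda$ on $\R$, equal to $\lambda$ near $0$ and to $\Lambda$ outside $(-\delta',\delta')$. Put
\[
\Psi(s)=\exp\int_0^s\Bigl(\frac{c(s')}{\lambda}-1\Bigr)\frac{ds'}{s'} .
\]
For $|s|\ge\delta'$, this is a constant times $|s|^{-1-\Lambda/|\lambda|}$. Define
\[
\vartheta_2=\int_{-\infty}^{s^\bullet}\Psi\ \text{ on }\cB^\bullet,\qquad \vartheta_2=0\ \text{ on }\Sigma,\qquad \vartheta_2=-\int_{s^\ast}^{\infty}\Psi\ \text{ on }\cB^\ast .
\]
By Step 1, \eqref{blow} and $\Lambda>M$, both $\vartheta_2$ and $d\vartheta_2$ tend to zero at $\Sigma$. So $\vartheta_2$ is $C^1$ near $Q$. Near $\Sigma$ it satisfies $L\vartheta_2=\Lambda\vartheta_2$, so it is regular. Differentiating $L\vartheta_2=\lambda s\Psi(s)$ gives
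\begin{equation}\label{basin}
d\vartheta_2=\kappa\sigma,\qquad d(L\vartheta_2)=c\,d\vartheta_2 .
\end{equation}
Here $\kappa$ is continuous, positive off $\Sigma$ and zero on $\Sigma$, and $c$ stands for $c(s)$, with $c=\Lambda$ on $\Sigma$.

We set $\vartheta=\tilde\vartheta+R\vartheta_2$ and $H=(\vartheta,y)$. From now on, only $R$ varies, and it is taken large.

\emph{Step 6: the cone condition on $N'$.} We have $d\vartheta\,X=q'+R\kappa$. This is positive over $O$ by \eqref{layer}, and over $Q\cap\{|s|\le2S\}$ for large $R$. So $DH$ is invertible on $Q$.

Up to a positive factor, every vector in \eqref{cone} is $\xi_0+\zeta X$, where $(x,\xi_0,\ell)\in\Pi$ and $q(\zeta)+R\kappa\zeta=0$. By \eqref{basin}, the left side of \eqref{cone} equals
\[
p(\zeta)+cR\kappa\zeta=p(\zeta)-c\,q(\zeta).
\]
Over $O$, we have $c=\Lambda$ and $0<\zeta\le\zeta_1$. Hence, for every $R\ge0$,
\[
p(\zeta)-\Lambda q(\zeta)\ge p(\zeta_1)+(\Lambda q'-|p'|)(\zeta_1-\zeta)>0 .
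\]
Over the compact set $N'\cap\{|s|\le2S\}$, we have $\zeta\to0$ uniformly as $R\to\infty$. There it suffices to check that $p(0)-c\,q(0)>0$.
\begin{itemize}
\item If $|s|\ge\delta'$, this quantity is at least $p(0)+\Lambda/2>0$, by \eqref{q0}.
\item If $|s|\le\delta'$, then $\chi$ vanishes nearby, so $q(0)=-1$ and $p(0)\ge-\tilde m$. The quantity is at least $\lambda-\tilde m>0$, by \eqref{nearsink}.
\end{itemize}
Thus \eqref{cone} holds on $N'$ for large $R$.

\emph{Step 7: $H$ embeds $Q$.} Put $\hat\vartheta=\vartheta-\vartheta_0$. For large $R$, both $\partial_z\hat\vartheta$ and $d\hat\vartheta\,X$ are positive on $Q$. Over $O$ this follows from \eqref{layer}, because there $X$ is a positive multiple of $\partial_z$. Elsewhere the term $R\vartheta_2$ dominates. In particular, $(\hat\vartheta,\eta)$ embeds the cylinder $Q$.

We can write $w=\hat w(\vartheta_2)$, where $\hat w:\R\to[w_0,1]$ is smooth and equals $1$ outside the two intervals that correspond to $|s|\le\delta$. On $\{|s|\le S\}$, we have $\hat\vartheta/R=\vartheta_2$. On $Q\cap\{|s|\ge S\}$, the values of $\vartheta_2$ stay away from those intervals, and $\hat\vartheta/R\to\vartheta_2$ uniformly. Hence $w=\hat w(\hat\vartheta/R)$ on $Q$ for large $R$. It follows that $\hat H=(\hat\vartheta,y)$ embeds $Q$ as well.

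Since $\vartheta_0$ is compactly supported in $\inter Q$, the map $H\circ\hat H^{-1}$ extends by the identity to $\R^n$. It preserves each line $y=\mathrm{const}$ and has derivative $d\vartheta X/d\hat\vartheta X>0$ along it. So $H$ is injective on $Q$.

\emph{Step 8: the convex hull.} By (H1), $\vartheta_2(\cA)\subset I=[\vartheta_2(x^\ast),\vartheta_2(x^\bullet)]$. By (H2), $\vartheta_2$ lies strictly above $I$ on the top face of $C$ and strictly below $I$ on the bottom face. Hence there is a compact interval $I'$, with $I\subset\inter I'$, such that $(\hat\vartheta,\eta)(C)\supset RI'\times\Delta$ for large $R$.

Since $\hat w\le1$, it follows that $\hat H(C')\supset RI'\times\Delta$. The map $H\circ\hat H^{-1}$ moves points along the first coordinate by an amount bounded independently of $R$. Therefore, for large $R$,
\[
\conv H(\cA)\subset[\min_\cA\vartheta,\max_\cA\vartheta]\times\Delta\subset H(C').
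\]

\emph{Step 9: smoothing.} Fix $R$. Condition \eqref{cone} is open, so it holds on a compact neighborhood $N''\subset\inter Q$ of $N'$. The points whose forward orbits stay in $\inter N''$ form a forward invariant open set $U\supset N'$.

The components of $H$ are regular. For a regular $g$, put $g_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon g\circ\phi_t\,dt$. Then $(g_\varepsilon,Lg_\varepsilon)\to(g,Lg)$ in $C^1(Q)$. For fixed $\varepsilon$, both $g_\varepsilon$ and $Lg_\varepsilon=(g\circ\phi_\varepsilon-g)/\varepsilon$ depend continuously on $g$ in the $C^1$ norm. So we may replace $g$ by a smooth approximation before averaging.

This gives smooth maps arbitrarily close to $H$ in $C^1$, whose images under $L$ are close to $LH$ in $C^1$. Such perturbations preserve the embedding property, condition \eqref{cone} on $N''$, and the inclusion of the compact set $\conv H(\cA)$ in the open set $H(U)$.
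\end{proof}

The next lemma arranges (H3) at individual orbits. It uses the standard adapted inner product on $F$, which is well defined by Proposition~\ref{prop:sep}(c):
\begin{equation}\label{metric}
G_x(\xi)=\int_0^\infty e^{-2A(t,x)}|\xi_t|^2\,dt,\qquad \frac{d}{dt}G(\xi_t)=2a\,G(\xi_t)-|\xi_t|^2 .
\end{equation}

\begin{lem}\label{lem:local}
Assume (H1)--(H2), and let $\Gamma$ be an equilibrium or a periodic orbit. For the circular cone, the chart can be changed in an arbitrarily small neighborhood of $\Gamma$, preserving (H2), so that $a-m$ has positive mean on $\Gamma$. The same holds for the orthant if $\Gamma$ is an equilibrium whose Jacobian is similar to a matrix with positive off-diagonal entries. In that case we use a function $W$ supported in the same neighborhood and satisfying $dW\xi<\|d\eta\,\xi\|$ on $F\setminus\{0\}$.
\end{lem}

\begin{proof}
We first describe the change of chart. Let $P_\theta(\bar x)$, for $\theta\in[0,1]$ and $\bar x\in\Gamma$, be a smooth family of invertible matrices that fix $L\eta(\bar x)$, with $P_0=I$. Let $\bar x(x)$ be the point of $\Gamma$ nearest to $x$. Take a logarithmic cutoff $\chi$, equal to $1$ within distance $\varepsilon^2$ of $\Gamma$ and to $0$ beyond distance $\varepsilon$, with $|d\chi|\operatorname{dist}(x,\Gamma)=O(1/|\log\varepsilon|)$. Put
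\[
\hat\eta(x)=\eta(\bar x)+P_{\chi(x)}(\bar x)\bigl(\eta(x)-\eta(\bar x)\bigr).
\]
Then $d\hat\eta=P_\chi\,d\eta+o(1)$ uniformly as $\varepsilon\to0$. On $\Gamma$ we have $\hat\eta=\eta$ and $d\hat\eta=P_1d\eta$.

The map $(z,\eta)\mapsto(z,\hat\eta)$ is a local diffeomorphism that equals the identity outside a compact subset of $\inter C$. It is therefore a diffeomorphism preserving $C$ and $Q$. The field $\partial_z$ changes by $o(1)$, so (H2) persists.

\emph{Circular cone.} Transport $G$ to $\R^{n-1}$ by $d\eta|_F$. At an equilibrium, take $P_1=G^{1/2}$ and interpolate linearly. Then $m<a$ by \eqref{metric}.

A periodic orbit lies in $\Sigma$, so $f\in F$ and $L\eta\ne0$ on it. Approximate $G$ along $\Gamma$ in $C^1$ by a smooth inner product, whose growth rate is still less than $a$. Rescale it pointwise so that $L\eta$ has its Euclidean length. Block Cholesky factorization writes the result as $P_1^TP_1$, where $P_1$ fixes $L\eta$ and induces a positive definite map on $\R^{n-1}/\R L\eta$. The matrices $(1-\theta)I+\theta P_1$ are invertible and fix $L\eta$. The rescaling changes $m$ only by a derivative along $\Gamma$, so $a-m$ has positive mean.

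\emph{Orthant.} Let $M=EJE^{-1}$ have positive off-diagonal entries. After a positive diagonal scaling, $M\mathbf 1=a\mathbf 1$. Let $\pi$ be the positive left eigenvector with $\sum\pi_i=1$, and put $\beta=\sum\pi_i\ell_i$. Then $E$ maps $F$ onto $\ker\pi^T=\{(\theta,v):\theta=\beta(v)\}$.

Let $P_1d\eta|_F$ be the $v$-component of $E|_F$. Exchanging two orthant coordinates if necessary, we may assume that $\det P_1>0$, and so join $P_1$ to $I$. After the change of chart, put $W=\chi\,\beta(\eta-\eta(\bar x))$ with a new logarithmic cutoff. Since $\beta(v)<\|v\|$ for $v\ne0$, and $dW=\chi\,\beta\circ d\eta+o(1)$, the required bound on $dW$ holds.

At the equilibrium we now have $(dW,d\eta)|_F=E|_F$. For a pair $(\xi,\ell_i)$ in the definition of $m$, the vector $E\xi+\mathbf 1$ is nonnegative and nonzero, and its $i$th entry is zero. Hence
\[
0<\bigl(M(E\xi+\mathbf 1)\bigr)_i=a+dW(J\xi)-\ell_i(d\eta\,J\xi),
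\]
which gives $m<a$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:arc}}\label{app:B}

The structure in the next lemma is classical for strongly monotone flows. We give the argument in the eventual setting.

\begin{lem}\label{lem:ev}
Let the system satisfy A1--A2 and be eventually monotone. After replacing $\cK_0$ by $-\cK_0$ if necessary, we have $e=x^\bullet-x^\ast\in\inter\cK_0$, and (H1) holds. Each line parallel to $e$ meets $\Sigma$ exactly once, with $\cB^\bullet$ above and $\cB^\ast$ below. Condition (H2) holds in affine coordinates $(z,\eta)$ with $\partial_z=e$ and $\eta(x^\ast)=0$. It still holds if $\eta$ is composed with a diffeomorphism of $\R^{n-1}$ that fixes $0$.
\end{lem}

\begin{proof}
Proposition~\ref{prop:sep} applies, and by (b), $\sigma>0$ on $\cK_0\setminus\{0\}$ at every point.

We claim that $\int a\,d\nu>0$ for every ergodic $\nu$ on $\Sigma$. At an equilibrium this follows from A2. Otherwise, a $\nu$-typical point $x$ is recurrent and is not an equilibrium. If $\sigma(f(x))\ne0$, then by (b) its orbit is eventually monotone and converges, which is impossible. So $f(x)\in F$. Now (c), recurrence and the ergodic theorem give $\int a\,d\nu\ge\gamma$.

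Next, no segment with direction $\xi\in\cK_0\setminus\{0\}$ lies in $\Sigma$. On such a segment, (U) and (a) would give $|\xi_t|\to\infty$ uniformly, with $\xi_t\in\cK_0$. The images of its endpoints would then separate without bound.

Apply this to a segment lying above $\cA$. Some point $x\succeq\cA$ converges to a sink, and since $\cA$ is invariant, that sink is $\succeq\cA$. Likewise some sink is $\preceq\cA$. After changing the sign of $\cK_0$ if necessary, $x^\ast\preceq\cA\preceq x^\bullet$, and then $x^\ast\ll x^\bullet$. It follows that points above a point of $\cB^\bullet$ lie in $\cB^\bullet$, and points below a point of $\cB^\ast$ lie in $\cB^\ast$. Integrating $ds^\bullet$ and $ds^\ast$ along segments gives the signs in (H1).

The segment between two distinct ordered points meets a basin, so one of its endpoints lies in that basin. Thus $\Sigma$ contains no two distinct ordered points. Every line parallel to $e$ meets both basins, so it meets $\Sigma$ exactly once. Hence $\Sigma$ is a Lipschitz graph over $\eta$.

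Let pairs of distinct points of $\Sigma$ converge to $x$, with secant directions converging to $\xi$. If $\sigma(\xi)\ne0$, then by (b) their images under some $\phi_t$ are eventually ordered, which is impossible. So all limiting secants lie in $F_x$, and $\Sigma$ is $C^1$ with tangent spaces $F$.

For (H2), choose $\Delta$ with $\eta(\cA)\subset\inter\Delta$. Then choose $z_\pm$ so that the top face is $\gg x^\bullet$ and the bottom face is $\ll x^\ast$. Finally, choose $Q$ so that its interior contains the forward orbit of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that every trajectory approaches one of finitely many equilibria and periodic orbits. By Poincar\'e recurrence, these orbits carry all invariant measures. Apply Lemma~\ref{lem:ev}, then Lemma~\ref{lem:local} in disjoint neighborhoods of the orbits, and then Proposition~\ref{prop:build}. This proves the second case of (i), and sufficiency in (iii). Necessity in (iii) holds because a change of coordinates acts on the Jacobian at an equilibrium by similarity.

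For general dynamics on $\Sigma$, identify $\Sigma$ with $\R^{n-1}$ through the affine coordinate $\eta$. The flow on $\Sigma$ is generated by a $C^1$ vector field $g$. The metric \eqref{metric} is continuous and has a continuous derivative along $g$. Its Lie derivative satisfies $\mathcal L_gG<2aG$.

Since $g$ is $C^1$, Friedrichs' commutator lemma shows that mollifications of $G$ converge locally uniformly, together with their derivatives along $g$. We obtain a smooth metric, still called $G$, with $\mathcal L_gG<2aG$ on a closed ball $\Delta_0$ whose interior contains $\eta(\cA\cap\Sigma)$. Below we use the fact that a smooth embedding of a closed $d$-dimensional ball in $\R^d$ extends to a diffeomorphism of $\R^d$ \cite{P}. By a translation, we make it fix $0$.

\emph{The case $n\le3$.} The ball $(\Delta_0,G)$ embeds conformally in $\R^{n-1}$. This is trivial for $n=2$ and follows from uniformization for $n=3$. Extend the embedding and compose $\eta$ with it. The conformal factor changes the growth rate only by a derivative along the flow. So $\int(a-m)\,d\nu>0$ for all invariant measures on $\Sigma$. The only other ergodic measures are the sinks, which Lemma~\ref{lem:local} handles. Proposition~\ref{prop:build} completes the proof of (i).

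\emph{Part (ii).} Let $\ell_0$ be a linear form that is positive on $\cK_0\setminus\{0\}$. On compact sets, $|\xi_t|\ge c\,e^{-M_1t}|\xi|$ with $M_1=1+\max_\cA|J|$. Hence, for $\varrho>M_1$, the extended system is eventually monotone with respect to the cone
\[
\{(\xi,\xi'):\xi\in\cK_0,\ |\xi'|\le\ell_0(\xi)\}.
\]
It satisfies A1--A2. For large $\varrho$ we can keep the same $\sigma$ and $a$, with $F$ replaced by $F\oplus\R^k$.

By Nash's theorem \cite{N}, $(\Delta_0,G)$ has a smooth isometric embedding $\iota$ in $\R^{n-1+k}$, where $k$ depends only on $n$. Its normal bundle is trivial, so it has an orthonormal frame $\nu_1,\dots,\nu_k$. The map
\[
(\eta,x')\mapsto\iota(\eta)+\sum_jx'_j\nu_j(\eta)
\]
embeds a thin ellipsoid around $\eta(\cA\cap\Sigma)\times\{0\}$. Extend it to a diffeomorphism, and use it as the transverse coordinate in Lemma~\ref{lem:ev}.

Over $\cA\cap\Sigma$, the Euclidean metric pulls back to $G(\xi)+|\xi'|^2$. Hence $m<a$ there as soon as $\varrho>\max_\cA|a|$. Lemma~\ref{lem:local} at the sinks and Proposition~\ref{prop:build} finish the proof.
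\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arc}]
Clearly (ii) implies (i). Assume (i), and apply Proposition~\ref{prop:sep} in the chart $H$. All three equilibria then have dominant eigenvalues. At the saddle, the dominant eigenvalue is the unstable one, so $\sigma$ is nonzero on the unstable eigenvector. Hence $\sigma(f)\ne0$ on both connecting orbits near the saddle. There $\lambda s=ds(f)\ne0$, which proves (iii).

Assume (iii). By \eqref{align} with $\xi=f$, the tangent lines of each connecting orbit converge to the dominant eigendirection at its sink. So $\cA$ is an embedded $C^1$ arc. Choose a $C^1$ chart $(z,\eta)$ in which $\cA=[-1,1]\times\{0\}$, with $x^\bullet$ at $z=1$. Along $\cA$,
\[
D\phi_t=\kappa_t\begin{pmatrix}1&b_t\\0&E_t\end{pmatrix},\qquad \kappa_t>0 .
\]
At each of the three equilibria, $E_t$ decays exponentially. An orbit on the arc spends a uniformly bounded time outside any fixed neighborhoods of the equilibria. Hence $|E_t|\le c\,e^{-\gamma t}$ on $\cA$, for some $c,\gamma>0$. The relation $b_{t+1}=b_t+(b_1\circ\phi_t)E_t$ then gives $|b_t|\le\bar b$ for some $\bar b>0$.

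It follows that, for $t\ge t_0$ with $t_0$ large, $D\phi_t$ maps the nonzero vectors of $\cK_0=\{2\bar b\,|\eta|\le z\}$ into $\inter\cK_0$. By continuity, this holds for $t\in[t_0,2t_0]$ on a compact forward invariant neighborhood of $\cA$. It then holds there for all $t\ge t_0$. So Proposition~\ref{prop:sep} applies, and $\sigma(\partial_z)>0$ near $\cA$. The eigenfunctions increase along the arc, which gives the signs in (H1).

The saddle is the only point of $\cA\cap\Sigma$, so it attracts compact subsets of $\Sigma$ uniformly. Thus $\Sigma$ is its stable manifold, and near the saddle $\Sigma$ coincides with the local stable manifold. So $\Sigma$ is an embedded hypersurface. Its tangent vectors decay while $A(t,x)\to\infty$, so they lie in $F$ by (a). This proves (H1).

Choose a cylinder $Q$ around $\cA$ on which $\sigma(\partial_z)>0$. Choose a smaller cylinder $C$ whose forward orbit stays in $\inter Q$, and then reduce its radius until its faces lie in $\{s^\bullet>0\}$ and $\{s^\ast<0\}$. These properties persist when the chart is replaced by a $C^1$-close smooth chart with $\eta=0$ at the sinks. This gives (H2).

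The invariant measures are carried by the three equilibria. Lemma~\ref{lem:local} and Proposition~\ref{prop:build} now give (ii), and also sufficiency for the orthant. Necessity for the orthant follows from the implication (i)$\Rightarrow$(iii) and the similarity of Jacobians at equilibria.
\end{proof}

\section{Proof of Theorem~\ref{thm:pulse}}

\begin{proof}
(i) By Lemma~\ref{lem:ev}, $\Sigma$ is a $C^1$ graph, and $\sigma(f)=0$ on it. By A3, $\sigma(f(x,\mu))>0$ on $\Sigma$. A forced trajectory can therefore meet $\Sigma$ only by crossing it transversally into $\cB^\bullet$, and so it meets $\Sigma$ at most once. Let $\tau_c(\mu)$ be the crossing time, or $\infty$ if there is none.

This function is continuous because both basins are open. It is $C^1$ where finite by the implicit function theorem. At $x=\phi(\tau,x^\ast,\mu)\in\cB^\bullet$,
\[
\partial_\tau r=ds^\bullet(f(x,\mu))=\lambda^\bullet r+ds^\bullet\bigl(f(x,\mu)-f(x)\bigr)>\lambda^\bullet r .
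\]
Thus $\partial_\tau r>0$ wherever $r\le0$. For each $\mu$, every nonpositive value is therefore taken at most once.

(ii) Let $g$ be a smooth odd function whose zeros are $-1$, $0$ and $1$, all simple, with $g(\zeta)=\lambda^\bullet(\zeta-1)$ for $\zeta\ge1/2$. Let $\Phi_t$ be its flow. Its eigenfunction at $1$ is an increasing diffeomorphism $s:\R_{>0}\to\R$. Take $c>\sup|g'|$ and consider
\begin{equation}\label{model}
\dot\zeta=g(\zeta)+u\,\beta(y),\qquad \dot y_1=-cy_1+u,\qquad \dot y_2=-2cy_2+u ,
\end{equation}
where $\beta$ is smooth, positive, and equal to $1$ outside a compact set. This system satisfies A1--A2, with $x^\ast=(-1,0,0)$, $x^\bullet=(1,0,0)$ and $s^\bullet=s(\zeta)$.

\emph{Choice of $\beta$.} During a pulse,
\[
y_1=\mu(1-e^{-c\tau})/c,\qquad y_2/y_1=(1+e^{-c\tau})/2 .
\]
So $(\mu,\tau)\mapsto y$ embeds $\R_{>0}^2$ in the plane.

Let $I\subset\R_{>0}$ be a compact interval, and let $Z$ be smooth on $I\times[0,\tau_1]$ with $\partial_\tau Z>g(Z)$. Suppose that for small $\tau$, $Z$ solves $\partial_\tau Z=g(Z)+\mu$ with initial value $-1$. Define $\beta=(\partial_\tau Z-g(Z))/\mu$ on the image of $I\times[0,\tau_1]$. This function equals $1$ near $y=0$, so it extends to the plane as required. By uniqueness, $Z$ is then the $\zeta$-component of the pulse response.

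Write $Z=\Phi_\tau(\tilde Z)$. The condition $\partial_\tau Z>g(Z)$ becomes $\partial_\tau\tilde Z>0$, and $\tilde Z$ is negative for small $\tau$.
\begin{itemize}
\item To realize a given $\tau_c$, continue $\tilde Z$ with positive $\tau$-derivative so that it vanishes at $\tau=\tau_c(\mu)$.
\item To realize a given $r$ on $I\times[\tau_0,\tau_1]$, prescribe $\tilde Z=s^{-1}(e^{-\lambda^\bullet\tau}r)$ there. This function is positive, and it has positive $\tau$-derivative by \eqref{ineq}. It can therefore be joined to the initial piece with positive $\tau$-derivative.
\end{itemize}

\emph{Additive input and eventual monotonicity.} Put
\[
P(y)=y_1+\int_{-\infty}^0\bigl(\beta(y_1+t,y_2+t)-1\bigr)\,dt .
\]
Then $(\partial_1+\partial_2)P=\beta$, and $dP$ is bounded. In the coordinates $(z,y)$ with $z=\zeta-P(y)$, the input enters \eqref{model} through the constant vector $b=(0,1,1)$.

The form $d\zeta=dz+dP$ is bounded, and it is uniformly positive on $b$ and on $e=(1,0,0)$. Hence there is a simplicial cone $\cK_0$, with $b$ and $e$ in its interior, on whose unit vectors $d\zeta$ is uniformly positive.

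In the coordinates $(\zeta,y)$, the linearized unforced flow is diagonal, with entries $\Phi_t'$, $e^{-ct}$ and $e^{-2ct}$. Since $c>\sup|g'|$, the direction of $\xi_t$ converges to that of $e$, uniformly over $\xi\in\cK_0\setminus\{0\}$. So A3 holds. A linear change of variables maps $\cK_0$ to the orthant and $b$ to a positive vector.
\end{proof}

\end{document}
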